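# Simple halfspace depth via centerpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laketa, Pokorný and Nagy proved that the halfspace depth of a finite Borel measure on $\mathbb{R}^d$ takes finitely many values if and only if the measure consists of finitely many atoms. We give a short proof of this theorem that needs only Helly's theorem and basic measure theory. It uses no flag halfspaces, and it does not split the measure into atomic and non-atomic parts. The proof also gives a bound: if the depth takes at most $m$ positive values, then the support of the measure has at most $\sum_{j=1}^m (d+1)^j$ points.

**Keywords:** centerpoint; characterization; halfspace depth; Helly's theorem; Tukey depth.

**MSC2020 subject classifications:** 62H05; 62G35; 52A35.

## 1 Introduction: depths with finitely many values

The halfspace depth of Tukey [13] ranks the points of $\mathbb{R}^d$ from the outlying to the central ones, relative to a dataset or a measure. It is a standard substitute for ranks and quantiles in multivariate statistics [2].

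Let $\mathcal{M}(\mathbb{R}^d)$ be the set of finite Borel measures on $\mathbb{R}^d$, $d\ge 1$. For $x\in\mathbb{R}^d$ and $v\in\mathbb{R}^d\setminus\{0\}$ put $H_{x,v}=\{y\in\mathbb{R}^d\colon \langle y-x,v\rangle\ge 0\}$. The *halfspace depth* of $x$ with respect to $\mu\in\mathcal{M}(\mathbb{R}^d)$ is

$$D(x;\mu)=\inf_{v\neq 0}\mu(H_{x,v}). \tag{1.1}$$

The depth does not determine the measure in general [9]. It does distinguish between measures with finitely many atoms and no other mass [4, 12], and such *finitely atomic* measures can be reconstructed from their depth [5]. This raises the question of whether the depth reveals that a measure is finitely atomic.

Laketa, Pokorný and Nagy [6, Theorem 3.3] showed that it does. They call the depth of $\mu$ *simple* if $D(\cdot;\mu)$ has finite range, and prove that this happens exactly when $\mu$ is finitely atomic. Since the infimum in (1.1) need not be attained, their proof passes to flag halfspaces, for which a minimizer always exists [10]. They develop the geometry of these sets in three lemmas. Two separate arguments then exclude measures with infinitely many atoms and measures with a non-atomic part. We know of no other proof.

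The proof given here treats all measures at once and uses only closed halfspaces. We choose $n$ disjoint pieces of $\mu$ and rescale each to unit mass, which gives an auxiliary measure $\nu$. At a point of large $\nu$-depth, we take a halfspace of nearly minimal $\mu$-mass and push it inwards until it has lost some $\nu$-mass. A centerpoint of the $\nu$-mass that remains has strictly smaller $\mu$-depth, while its $\nu$-depth is still large. If the support of $\mu$ is infinite, then $n$ is arbitrary, and this step can be repeated as many times as we wish.

Pushing a halfspace inwards to lose mass is an idea already used in [6], for flag halfspaces. Centerpoints go back to Rado [11], and choosing a deep point of the mass inside a heavy convex set is familiar from constructions of weak $\varepsilon$-nets [1]. What we add is the descent driven by $\nu$, and the resulting bound on the number of atoms, which we have not found in the literature.

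Section 2 recalls two standard facts, with proofs. Section 3 contains the descent step and the main theorem, followed by a local version of the bound and an example.

### Notations

The restriction of $\mu\in\mathcal{M}(\mathbb{R}^d)$ to a Borel set $B$ is $\mu|_B$. The support $\operatorname{supp}(\mu)$ consists of the points all of whose open neighborhoods have positive mass. Its complement is $\mu$-null, so $\mu$ is finitely atomic if and only if $\operatorname{supp}(\mu)$ is finite. A closed halfspace that contains $x$ also contains some $H_{x,v}$, and therefore

$$D(x;\mu)\le\mu(H)\quad\text{for every closed halfspace } H\ni x. \tag{1.2}$$

## 2 Preliminaries: centerpoints and generic directions

The only geometric result that we quote is Helly's theorem [7, Theorem 1.3.3]: *if any $d+1$ members, not necessarily distinct, of a non-empty family of compact convex sets in $\mathbb{R}^d$ have a common point, then all its members have a common point.*

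The first lemma is Rado's centerpoint theorem [11]; see also [2, Lemma 6.3]. We include its usual derivation from Helly's theorem, versions of which appear in [7, Section 1.4] and [8, Theorem 2.7].

**Lemma 2.1.** *Let $\nu\in\mathcal{M}(\mathbb{R}^d)$, and let $C\subseteq\mathbb{R}^d$ be a closed convex set with $\nu(C)>0$. Then some $x\in C$ satisfies $D(x;\nu)\ge \nu(C)/(d+1)$.*

*Proof.* Put $c=\nu(C)/(d+1)$, and let $\mathcal{K}$ be the family of compact convex sets $K\subseteq C$ with $\nu(C\setminus K)<c$. It contains the intersection of $C$ with any sufficiently large closed ball about the origin. Any $d+1$ members of $\mathcal{K}$ have a common point, because their complements in $C$ have total mass less than $\nu(C)$. By Helly's theorem, some $x\in C$ lies in all members of $\mathcal{K}$.

Suppose that $\nu(H_{x,v})<c$ for some $v$. The compact convex sets $\{y\in C\colon \|y\|\le j,\ \langle y-x,v\rangle\le -1/j\}$ increase to $C\setminus H_{x,v}$ as $j\to\infty$, so one of them belongs to $\mathcal{K}$. But none of them contains $x$, a contradiction. □

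Call $v\ne0$ *generic* for $\mu$ if no hyperplane orthogonal to $v$ contains two disjoint Borel sets of positive $\mu$-mass. The second lemma says that generic directions suffice in (1.1). For datasets, this is the small rotation of a halfspace used in depth computation [3]. The semicontinuity argument in the proof is standard as well; compare [2, Lemma 6.1].

**Lemma 2.2.** *For all $\mu\in\mathcal{M}(\mathbb{R}^d)$, $x\in\mathbb{R}^d$ and $\delta>0$ there is a vector $v$, generic for $\mu$, such that $\mu(H_{x,v})<D(x;\mu)+\delta$.*

*Proof.* Let $E_v=\{(y,z)\colon y\ne z,\ \langle y-z,v\rangle=0\}$. A fixed pair $(y,z)$ belongs to $E_v$ only for a Lebesgue null set of vectors $v$. By Fubini's theorem, $(\mu\otimes\mu)(E_v)=0$ for almost every $v$. Each such $v\ne0$ is generic, since $A\times B\subseteq E_v$ whenever $A$ and $B$ are disjoint subsets of a hyperplane orthogonal to $v$. Hence generic vectors are dense.

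Choose $u\ne0$ with $\mu(H_{x,u})<D(x;\mu)+\delta$, and generic vectors $v_j\to u$. A point outside $H_{x,u}$ lies outside $H_{x,v_j}$ for all large $j$. As $\mu$ is finite, Fatou's lemma gives $\limsup_j\mu(H_{x,v_j})\le\mu(H_{x,u})$. Take $v=v_j$ with $j$ large. □

## 3 Characterization of simple depths

Let $\mu\in\mathcal{M}(\mathbb{R}^d)$, and let $B_1,\dots,B_n$ be disjoint Borel sets of positive $\mu$-mass. Define

$$\nu=\sum_{i=1}^n\frac{\mu|_{B_i}}{\mu(B_i)},\qquad \varepsilon=\min_{1\le i\le n}\mu(B_i). \tag{3.1}$$

Then $\nu(\mathbb{R}^d)=n$ and $\mu\ge\varepsilon\nu$. Moreover, a hyperplane orthogonal to a vector that is generic for $\mu$ has $\nu$-mass at most $1$, because it meets at most one $B_i$ in a set of positive $\mu$-mass. These properties give the descent step.

**Lemma 3.1.** *Let $\mu$ and $\nu$ be as in (3.1), and let $t\ge0$. If $D(x;\nu)>t+1$, then there is a closed halfspace $H$ with*

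$$\nu(H)>t\quad\text{and}\quad \mu(H)<D(x;\mu).$$

*Proof.* Write $D(x;\nu)=t+1+2\eta$ with $\eta>0$. By Lemma 2.2, there is a vector $v$, generic for $\mu$, with $\mu(H_{x,v})<D(x;\mu)+\varepsilon\eta$. Put $H_s=\{y\colon\langle y-x,v\rangle\ge s\}$, so that $H_0=H_{x,v}$ and $\nu(H_0)\ge t+1+2\eta$.

The function $s\mapsto\nu(H_s)$ is non-increasing and left-continuous, and it tends to $0$ as $s\to\infty$. So there is a largest $s\ge0$ with $\nu(H_s)\ge t+\eta$. The jumps of this function are masses of hyperplanes orthogonal to $v$, and so are at most $1$. Thus $H=H_s$ satisfies

$$t+\eta\le\nu(H)\le t+\eta+1.$$

In particular, $\nu(H)>t$ and $\nu(H_0\setminus H)\ge\eta$. Since $H\subseteq H_0$ and $\mu\ge\varepsilon\nu$, we get $\mu(H)\le\mu(H_0)-\varepsilon\eta<D(x;\mu)$. □

The theorem follows by applying Lemmas 2.1 and 3.1 in turn. Set

$$N_0=0,\qquad N_k=(d+1)(N_{k-1}+1)=\sum_{j=1}^k(d+1)^j\quad\text{for } k\ge1.$$

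**Theorem 3.2.** *The depth of $\mu\in\mathcal{M}(\mathbb{R}^d)$ is simple if and only if $\mu$ is finitely atomic. Moreover, if $D(\cdot;\mu)$ takes at most $m$ positive values for an integer $m\ge0$, then $\operatorname{supp}(\mu)$ has at most $N_m$ points.*

*Proof.* A finitely atomic measure assigns only finitely many different masses to Borel sets. The infimum in (1.1) is one of them, so the depth is simple. The converse follows from the bound, which we now prove.

Suppose that $\operatorname{supp}(\mu)$ contains $n=N_m+1$ distinct points. Let $B_1,\dots,B_n$ be disjoint open balls centered at them, and define $\nu$ and $\varepsilon$ by (3.1). For $k=m,m-1,\dots,0$ we construct closed convex sets $C_k$ with $\nu(C_k)>N_k$, together with points $x_k\in C_k$. We start from $C_m=\mathbb{R}^d$.

Given $C_k$, Lemma 2.1 provides $x_k\in C_k$ with

$$D(x_k;\nu)>\frac{N_k}{d+1}. \tag{3.2}$$

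If $k\ge1$, the right-hand side equals $N_{k-1}+1$. Lemma 3.1 then provides a closed halfspace $C_{k-1}$ with $\nu(C_{k-1})>N_{k-1}$ and $\mu(C_{k-1})<D(x_k;\mu)$, and the construction continues.

By (1.2), for $k=1,\dots,m$ we have $D(x_{k-1};\mu)\le\mu(C_{k-1})<D(x_k;\mu)$. By (3.2), we also have $D(x_0;\mu)\ge\varepsilon D(x_0;\nu)>0$. Therefore

$$0<D(x_0;\mu)<D(x_1;\mu)<\dots<D(x_m;\mu),$$

and the depth takes at least $m+1$ positive values. □

### Depths that take few values

The same argument applies when the depth is known only on a closed convex set.

**Corollary 3.3.** *Let $\mu\in\mathcal{M}(\mathbb{R}^d)$, and let $C\subseteq\mathbb{R}^d$ be closed and convex. If $D(\cdot;\mu)$ takes at most $m$ positive values on $C$, then $\operatorname{supp}(\mu|_C)$ has at most $N_m$ points.*

*Proof.* In the proof of Theorem 3.2, center the balls at points of $\operatorname{supp}(\mu|_C)$, and let the $B_i$ be their intersections with $C$. Then $\nu(C\cap C_k)=\nu(C_k)$ for each $k$. Applying Lemma 2.1 to $C\cap C_k$ in place of $C_k$ puts every $x_k$ in $C$. □

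For $m=1$ the bound $N_1=d+1$ is attained in every dimension.

**Example 3.4.** Let $\mu$ give unit mass to each vertex of a $d$-dimensional simplex $S\subset\mathbb{R}^d$. The depth vanishes outside $S$ by separation. If $x\in S$, then every closed halfspace containing $x$ contains a vertex, so $D(x;\mu)\ge1$. Some barycentric coordinate $\lambda_i(x)$ is positive, and the halfspace $\{y\colon\lambda_i(y)\ge\lambda_i(x)\}$ contains exactly one vertex. Hence the depth is the indicator function of $S$, and $\mu$ has $d+1$ atoms.

### Conclusions

The characterization of simple depths from [6] follows, for all finite Borel measures and in all dimensions, from the centerpoint theorem and one descent step. Since $N_m<(d+1)^{m+1}$, the proof also shows that a measure with at least $n\ge1$ points in its support has more than $\log_{d+1}n-1$ positive depth values. We make no claim that the bound $N_m$ is optimal for $m\ge2$.
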